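# On the Sign Consistency of Greedy Least Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether Lasso selects the right features is decided by a simple condition on the design and the signs of the target. The known counterpart for greedy least squares regression is a condition $\mu<1$ that ignores the signs. This paper asks how much a fixed sign pattern can help the greedy algorithm. Let $\nu$ be the constant that replaces $\mu$ when the signs are fixed. We prove that $\nu\le\mu\le C(1+\ln s)\nu$ for every sign pattern, where $s$ is the number of relevant features and $C$ depends only on the smallest eigenvalue of their Gram matrix. The logarithm cannot be removed.

Furthermore, it is NP-hard to distinguish $\nu\le 1/2$ from $\nu\ge c\ln s$, even for nearly orthogonal designs with one irrelevant feature. Unless P = NP, ignoring the signs therefore gives the best polynomial time approximation of $\nu$, up to a constant factor.

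## 1. Introduction

Consider the linear model
$$y=X\bar\beta+z,$$
with a fixed design $X=[x_1,\dots,x_d]\in\mathbb R^{n\times d}$ and a noise vector $z$. Let $F=\mathrm{supp}(\bar\beta)$ and $s=|F|$, with $2\le s<d$. Let $\tau\in\{-1,1\}^F$ be the sign pattern of $\bar\beta$. Our question is when greedy least squares regression finds $F$ for all sufficiently large targets with sign pattern $\tau$.

We use the following notation. The matrix $X_S$ consists of the columns indexed by $S$, and $P_S$ is the orthogonal projection onto their span. Put $G=X_F^TX_F/n$, and let $\rho$ be its smallest eigenvalue. For $j\notin F$, let
$$a_j=(X_F^TX_F)^{-1}X_F^Tx_j .$$
The two classical irrepresentable constants are
$$\lambda(\tau)=\max_{j\notin F}|a_j^T\tau|,\qquad \mu=\max_{j\notin F}\|a_j\|_1=\max_\tau\lambda(\tau).$$

For $S\subset F$, define
$$G^S=X_F^T(I-P_S)X_F/n .$$
After regressing $X_Fb$ on $X_S$, the residual has correlation vector $G^Sb$ with the relevant features. Its correlation with an irrelevant feature $x_j$ is $a_j^TG^Sb$.

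We write $\mathbf e_i$ for a coordinate vector and $\mathbf 1_A$ for an indicator vector. If $a^*_1\ge a^*_2\ge\cdots$ are the absolute values of the entries of $a$, its weak $\ell_1$ norm is $\|a\|_{1,\infty}=\max_r ra_r^*$.

## 2. Related work

For Lasso to recover the signs of sufficiently large targets, $\lambda(\tau)<1$ is sufficient and $\lambda(\tau)\le1$ is necessary (Fuchs, 2004; Zhao and Yu, 2006). The signs matter greatly here, since $\lambda(\tau)$ can vanish while $\mu$ is large.

The greedy algorithm, also called orthogonal matching pursuit, is given in Figure 1.

> **Input:** $X$, $y$, and a threshold $\epsilon>0$. Start from $S=\emptyset$.
>
> 1. Give each feature $i$ the score $|x_i^T(I-P_S)y|/\|x_i\|_2$.
> 2. If no score exceeds $\epsilon$, return $S$ and the least squares fit on $S$.
> 3. Otherwise add a feature of largest score to $S$, and go to step 1.

*Figure 1: Greedy least squares regression.*

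Tropp (2004) showed that $\mu<1$ guarantees its success without noise, and Zhang (2009) extended this to sub-Gaussian noise. The condition $\mu\le 1$ is necessary, but the counterexample is free to choose the signs of the target. Zhang (2009, Section 4) remarked that he could not obtain a simple target dependent condition like that of Zhao and Yu. Our results explain this difficulty.

Later refinements use other information about the target. Davenport and Wakin (2010) and Herzet et al. (2016) assume that the coefficients decay. Soussen et al. (2013) assume that the first steps were correct. They also introduce reachable sets, and show that some sets cannot be reached by any input. Shen and Mousavi (2019) study a variant that enforces constraints such as nonnegativity, with exact conditions for supports of size two and three. Tillmann and Pfetsch (2014) prove hardness of recovery conditions that range over all supports, whereas our support is given.

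We borrow three devices. Following the algorithm restricted to $F$ is standard (Tropp and Gilbert, 2007; Robinson et al., 2019). Placing a small target on top of a large one that reaches a given set comes from Soussen et al. (2013). The recursion in Lemma 13 is that of DeVore and Temlyakov (1996). Theorem 2 is a routine adaptation of Zhang's argument. The main contributions are Theorems 4, 7 and 8, for which we know no earlier counterpart.

## 3. Feature Selection with a Fixed Sign Pattern

**Assumption 1** *The columns satisfy $\|x_j\|_2^2=n$, and $\rho>0$. The noise variables $z_i$ are independent, have densities, and satisfy $\mathbf Ee^{tz_i}\le e^{\sigma^2t^2/2}$ for all $t$.*

This assumption is in force throughout. Designs that we construct or sample are understood to be normalized afterwards. The densities serve only to exclude ties.

**Definition 1** *Call $b\in\mathbb R^F$ generic if, for every $S\subsetneq F$, the numbers $|(G^Sb)_i|$ with $i\in F\setminus S$ are nonzero and distinct. The path of a generic $b$ starts at $S_0=\emptyset$, and $S_{k+1}$ is obtained by adding to $S_k$ the maximizer of $|(G^{S_k}b)_i|$. Define*
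$$\kappa(b)=\max_{0\le k<s}\ \max_{j\notin F}\frac{|a_j^TG^{S_k}b|}{\|G^{S_k}b\|_\infty},\qquad \nu(\tau)=\sup\{\kappa(b): b\text{ generic},\ \mathrm{sgn}(b)=\tau\}.$$

The vectors that are not generic lie in finitely many hyperplanes. Hölder's inequality gives $\nu(\tau)\le\mu$. The next theorem shows that $\nu(\tau)$ is the greedy analogue of $\lambda(\tau)$.

**Theorem 2** *(i) Suppose that $\nu(\tau)<1$, and let $\eta\in(0,1)$. If*
$$\epsilon>\frac{\sigma\sqrt{2\ln(2d/\eta)}}{1-\nu(\tau)},\qquad \min_{i\in F}|\bar\beta_i|\ge\frac{2\epsilon}{\rho\sqrt n},$$
*then with probability at least $1-\eta$ the algorithm returns $F$, and its fit has signs $\tau$.*

*(ii) Suppose that $\nu(\tau)>1$. There is a vector $b$ with signs $\tau$ such that, for $\bar\beta_F=Mb$, the probability that some threshold makes the algorithm return $F$ tends to zero as $M\to\infty$.*

**Proof** (i) Write $\nu=\nu(\tau)$ and $\epsilon_0=\sigma\sqrt{2\ln(2d/\eta)}$. Let $b$ be the least squares coefficient vector on $F$, which is almost surely generic. A union bound over $d$ sub-Gaussian variables gives, with probability at least $1-\eta$,
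$$\|b-\bar\beta_F\|_\infty\le\epsilon_0/\sqrt{n\rho},\qquad \max_{j\notin F}|x_j^T(I-P_F)y|\le\epsilon_0\sqrt n .$$
Since $\rho\le1$, the vector $b$ then has signs $\tau$, and $\min_i|b_i|>\epsilon/(\rho\sqrt n)$.

Let $S\ne F$ lie on the path of $b$, and put $c=G^Sb$. By Lemma 9,
$$\rho\|b_{F\setminus S}\|_2^2\le b^Tc\le\|b_{F\setminus S}\|_1\|c\|_\infty .$$
The largest score in $F$ is therefore $t=\sqrt n\|c\|_\infty\ge\sqrt n\rho\min_i|b_i|>\epsilon$. Every score outside $F$ is at most $\nu t+\epsilon_0<t$. The algorithm thus follows the path until $S=F$. All scores are then at most $\epsilon_0$, and it stops.

(ii) Choose a generic $b$ with signs $\tau$ and $\kappa(b)>1$. The finitely many strict inequalities involved persist for responses near $X_Fb$. For such responses an irrelevant feature enters before $F$ is complete. The order of selection is invariant under scaling, and $y/M\to X_Fb$. ■

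Our first main result is that no sign pattern makes $\nu(\tau)$ much smaller than $\mu$.

**Theorem 3** *There is a nonincreasing function $C(\rho)$ such that, for every design and every $\tau$,*
$$\nu(\tau)\le\mu\le C(\rho)(1+\ln s)\,\nu(\tau).$$

Since $\|a\|_1\le(1+\ln s)\|a\|_{1,\infty}$, this follows from a bound without a logarithm, which is proved in Appendix B. We say that $G$ is in *general position* if, whenever $i\notin S$, the vector $G^S\mathbf e_i$ has a unique entry of largest absolute value. Almost every correlation matrix has this property.

**Theorem 4** *For every design, every $\tau$ and every $j\notin F$,*
$$\|a_j\|_{1,\infty}\le 288\,K^{3/2}\rho^{-1}\,\nu(\tau).$$
*One may take $K=1$ if $\rho>1/5$, $K=1/\rho$ if $G$ is in general position, and $K=(6/\rho)^{1/\rho}$ in all cases.*

No upper bound on the eigenvalues of $G$ is needed. We now compare these results with the situation for Lasso, keeping $\rho$ bounded away from zero.

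If the greedy algorithm is consistent for even one sign pattern, then $\lambda(\tau')=O(\ln s)$ for all sign patterns $\tau'$. There is no such bound in the other direction. For example, let $G=I$, let $s$ be even, and take one irrelevant feature whose vector $a_j$ has entries $\pm1/(2\sqrt s)$ and is orthogonal to $\tau$. Then $\lambda(\tau)=0$, while Lemma 12 gives $\nu(\tau)=\sqrt s/4$.

The same contrast appears for Gaussian designs. Under a population irrepresentable condition and bounded eigenvalues, Lasso handles a fixed sign pattern with order $s\ln d$ observations (Wainwright, 2009). The greedy algorithm needs order $s^2$, however favorable the covariance and the signs may be.

**Corollary 5** *Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ has unit diagonal and may depend on $n$. Suppose that for some $j\notin F$, the restriction of $\Sigma$ to $F\cup\{j\}$ has smallest eigenvalue at least a constant $\rho_0>0$. If $s/n\to0$ and $n/s^2\to0$, then $\min_\tau\nu(\tau)\to\infty$ in probability.*

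**Proof** In this proof $x_i$ denotes a column before normalization. With probability tending to one, the columns in $F\cup\{j\}$ have norm at most $2\sqrt n$, and $X_F^TX_F\succeq(n\rho_0/4)I$ (Davidson and Szarek, 2001). Then $\rho\ge\rho_0/16$.

Given $X_F$, entry $i$ of $\|x_j\|_2a_j$ is Gaussian with variance at least $\rho_0\|x_i\|_2^2((X_F^TX_F)^{-1})_{ii}\ge\rho_0$. Its absolute value is at most $t\sqrt{\rho_0}$ with probability at most $t$. By Markov's inequality, at least half of the entries exceed this value with probability at least $1-2t$. On these events $\|a_j\|_{1,\infty}\ge st\sqrt{\rho_0}/(4\sqrt n)$. Take $t=(n/s^2)^{1/4}$ and apply Theorem 4. ■

The targets in the proof of Theorem 4 can have very unequal coefficients. For nearly orthogonal features a moderate spread is enough, as we also show in Appendix B.

**Proposition 6** *Suppose that the eigenvalues of $G$ lie in $[0.99,1.01]$. For every $\tau$ and $j\notin F$, there is a generic $b$ with signs $\tau$ such that $\max_i|b_i|/\min_i|b_i|=O(\sqrt s)$ and $\kappa(b)\ge\|a_j\|_{1,\infty}/100$.*

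## 4. Optimality of the Target Independent Condition

Theorem 3 leaves open whether the signs can really gain a factor $\ln s$, and whether a simple criterion can detect the gain. The two theorems of this section settle these questions. They are proved in Appendix C.

For $0<\delta\le1/2$, let $R(s,\delta)$ be the supremum of $\mu/\nu(\tau)$ over all sign patterns and all designs with $|F|=s$, $\mu>0$, and the eigenvalues of $G$ in $[1-\delta,1+\delta]$.

**Theorem 7** *Up to absolute constant factors,*
$$R(s,\delta)\asymp1+\frac{\ln s}{\ln(1/\delta)} .$$

The designs in the lower bound have $\lambda(\tau)=\mu$. For fixed $\delta$ they can be scaled so that $\nu(\tau)\le1/2$ while $\lambda(\tau)$ has order $\ln s$. The greedy algorithm then recovers every sufficiently large target in an orthant on which the necessary condition for Lasso fails.

**Theorem 8** *There is an absolute constant $c_0>0$ with the following property. For each fixed $\delta\in(0,1/2]$, given a rational design matrix, $F$ and $\tau$, with $s$ large, it is NP-hard to distinguish*
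$$\nu(\tau)\le\frac12\qquad\text{from}\qquad\nu(\tau)\ge c_0\frac{\ln s}{\ln(1/\delta)} .$$
*This holds even if $d=s+1$, all signs are positive, and all eigenvalues of the full normalized Gram matrix lie in $[1-\delta,1+\delta]$.*

By Theorem 7, the easily computed number $\mu$ approximates $\nu(\tau)$ within a factor of this same order. Unless P = NP, no polynomial time criterion improves its worst case approximation factor by more than a constant.

## 5. Conclusion

When $\rho$ is bounded away from zero, a fixed sign pattern can reduce the irrepresentable constant of greedy least squares regression by a factor of order $\ln s$, and by no more. Detecting this reduction is NP-hard. Unless P = NP, the greedy algorithm therefore has no exact sign condition that can be evaluated efficiently, as the condition of Zhao and Yu can.

These results concern guarantees that are uniform over the magnitudes of the coefficients, as those for Lasso are. A particular target may be much easier. We have not determined the best dependence of $C(\rho)$ on small $\rho$.

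## References

M. A. Davenport and M. B. Wakin. Analysis of orthogonal matching pursuit using the restricted isometry property. *IEEE Trans. Inform. Theory*, 56:4395–4401, 2010.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5:173–187, 1996.

J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inform. Theory*, 50:1341–1344, 2004.

J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Math.*, 182:105–142, 1999.

C. Herzet, A. Drémeau, and C. Soussen. Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay. *IEEE Trans. Inform. Theory*, 62:459–470, 2016.

D. P. Robinson, R. Vidal, and C. You. Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: Theoretical analysis. arXiv:1912.13091, 2019.

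J. Shen and S. Mousavi. Exact support and vector recovery of constrained sparse vectors via constrained matching pursuit. arXiv:1903.07236, 2019.

C. Soussen, R. Gribonval, J. Idier, and C. Herzet. Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares. *IEEE Trans. Inform. Theory*, 59:3158–3174, 2013.

A. M. Tillmann and M. E. Pfetsch. The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. *IEEE Trans. Inform. Theory*, 60:1248–1259, 2014.

J. A. Tropp. Greed is good: Algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory*, 50:2231–2242, 2004.

J. A. Tropp and A. C. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inform. Theory*, 53:4655–4666, 2007.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, 55:2183–2202, 2009.

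T. Zhang. On the consistency of feature selection using greedy least squares regression. *J. Mach. Learn. Res.*, 10:555–568, 2009.

P. Zhao and B. Yu. On model selection consistency of Lasso. *J. Mach. Learn. Res.*, 7:2541–2563, 2006.

D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128, 2007.

## Appendix A. Auxiliary Lemmas

By changing the signs of columns, we assume in all appendices that $\tau=\mathbf 1$, and we write $\nu=\nu(\mathbf 1)$. Let $\|v\|_G^2=v^TGv$. The first lemma collects standard facts about Schur complements.

**Lemma 9** *The rows and columns of $G^S$ indexed by $S$ vanish. The remaining block is the inverse of the corresponding block of $G^{-1}$, so its eigenvalues lie between the extreme eigenvalues of $G$. We have $\rho\le G^S_{ii}\le1$ for $i\notin S$, and $b^TG^Sb=\min\{\|b-v\|_G^2:\mathrm{supp}(v)\subset S\}$. For $S\subset S'$,*
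$$b^TG^Sb-b^TG^{S'}b\ \ge\ \|G^Sb-G^{S'}b\|_\infty^2\ \ge\ \max_{i\in S'}(G^Sb)_i^2 .\tag{1}$$

**Proof** The statements before (1) follow from block inversion and the definition of $P_S$. The matrix $D=G^S-G^{S'}$ is positive semidefinite with diagonal at most one. By Cauchy–Schwarz, $(Db)_i^2\le b^TDb$ for every $i$, which gives (1). ■

Call $S\subset F$ *reachable* if there are a vector $h\ge0$ supported in $S$ and an ordering $i_1,\dots,i_k$ of $S$ such that each $i_l$ is the unique maximizer over $F$ of $|(G^{\{i_1,\dots,i_{l-1}\}}h)_i|$. We call $h$ a witness. The empty set is reachable. This is a nonnegative version of the notion of Soussen et al. (2013).

The next lemma says that, at a reachable set, $\nu$ controls every nonnegative target.

**Lemma 10** *If $S$ is reachable and $b\ge0$, then $|a_j^TG^Sb|\le\nu\|G^Sb\|_\infty$ for all $j\notin F$.*

**Proof** We may assume $S\ne F$. Let $h$ be a witness. For large $M$, the vector $b'=Mh+b$ has the same unique maximizers as $h$ in the first $|S|$ steps, and $G^Sb'=G^Sb$. Every generic positive vector close enough to $b'$ has $S$ on its path, and so satisfies the inequality. Let such vectors tend to $b'$. ■

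Although a set need not be reachable, any feature can be added to a reachable set at bounded cost.

**Lemma 11** *Let $K$ be as in Theorem 4. If $S$ is reachable and $i\in F$, there is a reachable $S'\supset S\cup\{i\}$ with $|S'\setminus S|\le K$.*

**Proof** Assume $i\notin S$, and let $h$ be a witness for $S$. Suppose that greedy steps on the target $\mathbf e_i$, started from $S$, have unique maximizers until $i$ has been selected. Then the resulting set is reachable, with witness $Mh+\mathbf e_i$ for large $M$.

Say that $l\ne i$ *blocks* $i$ at $S$ if $|G^S_{il}|\ge G^S_{ii}$. If nothing blocks $i$, the preceding observation shows that $S\cup\{i\}$ is reachable.

*The case $\rho>1/5$.* Let $g=G^S_{ii}>0$, and suppose that $l$ blocks $i$. The block of $G^S$ on $\{i,l\}$ dominates $\rho I$, so $(g-\rho)(1-\rho)\ge g^2$. This inequality has no positive solution when $1/5<\rho\le1$. Hence $K=1$ works.

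*General position.* All maximizers for the target $\mathbf e_i$ are unique. By (1), a step that does not select $i$ changes the diagonal entry $g$ of $i$ to some $g'\le g-g^2$. Thus $1/g'\ge1/g+1$. Since $1/g$ stays in $[1,1/\rho]$, there are at most $1/\rho-1$ such steps.

*Arbitrary designs.* We prove the following claim by induction on the integer $t\ge0$:

> For every reachable $S$ and every $i\in F$, there is a reachable $S'\supset S$ with $|S'\setminus S|\le(6/\rho)^t$ such that either $i\in S'$ or $G^{S'}_{ii}\le1-t\rho$.

For $t=0$ take $S'=S$. To pass to $t+1$, first apply the claim for $t$ to $i$. Then repeat the following round until the conclusion for $t+1$ holds. If nothing blocks $i$ at the current set $U$, add $i$. Otherwise apply the claim for $t$ to a blocker $l$, obtaining $U'\supset U$.

Consider a round after which the conclusion still fails, so that $i\notin U'$ and $G^{U'}_{ii}>1-(t+1)\rho$. If $l\in U'$, then $G^{U'}_{il}=0$, whereas $|G^U_{il}|\ge\rho$. If $l\notin U'$, then $G^{U'}_{ll}<G^{U'}_{ii}+\rho$. Testing the smallest eigenvalue on $\mathbf e_i\pm\mathbf e_l$ then gives
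$$2|G^{U'}_{il}|\le G^{U'}_{ii}+G^{U'}_{ll}-2\rho<2G^U_{ii}-\rho\le2|G^U_{il}|-\rho .$$
In both cases entry $(i,l)$ changes by at least $\rho/2$. By (1) with $b=\mathbf e_i$, the diagonal entry of $i$ falls by at least $\rho^2/4$.

That entry was at most $1-t\rho$ before the first round, so fewer than $4/\rho$ rounds fail. The total cost is at most $(4/\rho+2)(6/\rho)^t\le(6/\rho)^{t+1}$, which proves the claim. For $t=\lfloor1/\rho\rfloor$ we have $1-t\rho<\rho$, and hence $i\in S'$. ■

When every set is reachable, $\nu$ has a description that does not mention the algorithm. For a matrix $\Omega$, let
$$\mathcal C(\Omega)=\{c:(\Omega c)_i\ge0\text{ for every }i\text{ with }c_i\ne0\}.$$

**Lemma 12** *If $\rho>1/5$, then $\nu=\max\{|a_j^Tc|:\ j\notin F,\ c\in\mathcal C(G^{-1}),\ \|c\|_\infty\le1\}$.*

**Proof** By Lemma 9, $c=G^Sb$ holds exactly when $c_S=0$ and $(G^{-1}c)_i=b_i$ for $i\notin S$. Therefore $\mathcal C(G^{-1})=\{G^Sb:S\subset F,\ b\ge0\}$, and $\nu$ is at most the maximum. Every $S$ is reachable by Lemma 11, so Lemma 10 gives the reverse inequality. ■

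The last lemma handles targets of mixed sign, by fitting their positive and negative parts on one common set.

**Lemma 13** *Let $S$ be reachable, let $b\in\mathbb R^F$, and let $k\ge1$ be an integer. There is a reachable $S'\supset S$ with $|S'\setminus S|\le2(k-1)K$ such that $|a_j^TG^{S'}b|\le2\nu\|b\|_1/k$ for all $j\notin F$.*

**Proof** Assume $\|b\|_1=1$, and split $b=b^+-b^-$ into its positive and negative parts. Starting from $U_0=S$, put
$$E_t=\sum_\pm(b^\pm)^TG^{U_t}b^\pm,\qquad T_t=\max_\pm\|G^{U_t}b^\pm\|_\infty .$$
Obtain $U_{t+1}$ by applying Lemma 11 to $U_t$ and an index attaining $T_t$.

We have $E_0\le1$ and $E_t\le T_t$. By (1), $E_{t+1}\le E_t-T_t^2\le E_t-E_t^2$. Induction gives $E_t\le1/(t+1)$, and hence
$$\sum_{t=k-1}^{2k-2}T_t^2\le E_{k-1}\le1/k .$$
So $T_t\le1/k$ for some $t\le2k-2$. Take $S'=U_t$ and apply Lemma 10 to $b^+$ and $b^-$. ■

## Appendix B. Proofs of Theorem 4 and Proposition 6

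The idea behind Theorem 4 is to compress sparse approximations of $a=a_j$. Lemma 13 lets us replace an approximation with about $2m$ terms by one with $m$ terms, at a cost controlled by $\nu$. This forces the best $m$-term squared error to be $O(\nu^2/m)$, which implies the weak $\ell_1$ bound.

**Proof of Theorem 4** Replace $K$ by its integer part, for which Lemma 11 remains true. For integers $m\ge0$, define
$$\phi(m)=\min\{\|a-v\|_G^2:|\mathrm{supp}(v)|\le m\},\qquad W=\max_{m\ge0}\,(m+1)\phi(m).$$
The maximum exists because $\phi(m)=0$ for $m\ge s$. Fix an $m$ attaining it, and let $k=\lfloor m/(3K)\rfloor+1$. Then
$$3K(k-1)\le m,\qquad m+1\le3Kk .$$

Let $v_0$ attain $\phi(k-1)$, let $v$ attain $\phi(2m+1)$, and put $b=v-v_0$. This vector has at most $3(m+1)\le9Kk$ nonzero entries, and $\|b\|_G\le2\sqrt{\phi(k-1)}\le2\sqrt{W/k}$. Therefore
$$\|b\|_1\le6\sqrt{KW/\rho}.$$

By Lemma 11, the support of $v_0$ lies in a reachable set of size at most $(k-1)K$. Enlarge this set by applying Lemma 13 to $b$. The resulting set $S$ has $|S|\le3K(k-1)\le m$. Since $G^Sv_0=0$,
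$$|a^TG^Sv|=|a^TG^Sb|\le\frac{2\nu\|b\|_1}{k}\le\frac{36\,\nu K^{3/2}\sqrt{W/\rho}}{m+1}.$$

Using $0\preceq G^S\preceq G$, we obtain
$$\phi(m)\le a^TG^Sa\le(a-v)^TG^S(a-v)+2a^TG^Sv\le\phi(2m+1)+2|a^TG^Sv| .$$
Multiply by $m+1$ and use $\phi(2m+1)\le W/(2m+2)$. This gives
$$W\le W/2+72\,\nu K^{3/2}\sqrt{W/\rho},$$
so $\sqrt W\le144\,\nu K^{3/2}/\sqrt\rho$.

Finally, for $1\le r\le s$ and $p=\lfloor r/2\rfloor$,
$$\rho\,\frac r2\,(a_r^*)^2\le\rho\sum_{i>p}(a_i^*)^2\le\phi(p)\le\frac{2W}{r}.$$
Hence $ra_r^*\le2\sqrt{W/\rho}\le288K^{3/2}\nu/\rho$. ■

**Proof of Proposition 6** Let $\delta=1/100$, $a=a_j$, and $w=\|a\|_{1,\infty}=ra_r^*$. We may assume $w>0$. Let $B$ index the $\lfloor r/2\rfloor$ entries of $a$ that are largest in absolute value. Among the next $\lceil r/2\rceil$ entries, choose a set $A$ of common sign with $|A|\ge r/4$. Note that $\|a_{F\setminus B}\|_2\le2w/\sqrt r$.

Put $\Lambda=2\sqrt r/\delta$ and $\xi=\delta\sqrt{r/s}$. Take
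$$b=\Lambda\mathbf 1_B+\mathbf 1_A+g,$$
where $g\in[\xi/2,\xi]^F$ makes $b$ generic. The ratio of its extreme entries is $O(\sqrt s)$, and $\|\mathbf 1_A+g\|_2\le(1+\delta)\sqrt r\le\delta\Lambda$.

Follow the path of $b$. While $p=|B\setminus S|\ge1$,
$$\mathbf 1_{B\setminus S}^TG^Sb\ge(1-\delta)\Lambda p-(1+\delta)\delta\Lambda\sqrt p\ge(1-3\delta)\Lambda p .$$
By (1), each such step lowers $b^TG^Sb$ by at least $(1-3\delta)^2\Lambda^2$. If $B\ne\emptyset$, the initial value is at most $(1+\delta)^3\Lambda^2|B|$. Thus $B$ is completed within $1.1|B|$ steps, of which at most $r/20$ select features outside $B$.

At that point $b^TG^Sb\le2r$. By (1), within $r/50$ further steps the path arrives at a set $S$ with $\|G^Sb\|_\infty\le10$. This set has $|A\setminus S|\ge0.18r$. The vector $G^Sb-\mathbf 1_{A\setminus S}$ vanishes on $B$ and has Euclidean norm at most $3\delta\sqrt r$. Therefore $|a^TG^Sb|\ge0.18w-6\delta w=0.12w$, and $\kappa(b)\ge w/100$. ■

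## Appendix C. Proofs of Theorems 7 and 8

Both lower bounds use a *ladder* of about $\ln s$ blocks of geometrically decreasing size. Each block contributes equally to $\mu$, but the constraints in Lemma 12 keep their total contribution to $\nu$ bounded. For Theorem 8 we attach further blocks that encode a graph. They release the constraints when the graph has a large independent set.

We specify designs through inverse Gram matrices. Let
$$\Phi(\Omega,\alpha)=\max\{|\alpha^Tc|:c\in\mathcal C(\Omega),\ \|c\|_\infty\le1\}.$$

**Lemma 14** *Let $0<\delta\le1/2$. Let $\Omega$ be a symmetric $s\times s$ matrix with $\|\Omega-I\|_2\le\delta/9$, and let $\alpha\ge0$ satisfy $\|\alpha\|_2\le\delta/9$. There is a design with $d=s+1$, whose full normalized Gram matrix has eigenvalues in $[1-\delta,1+\delta]$, such that*
$$\Phi(\Omega,\alpha)/2\le\nu\le2\Phi(\Omega,\alpha),\qquad\mu=\lambda(\mathbf 1)\ge\|\alpha\|_1/2 .$$
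*For rational $\Omega$ and $\alpha$, a rational design can be computed in polynomial time.*

**Proof** Before normalization, use the Gram matrix
$$\Sigma=\begin{pmatrix}\Omega^{-1}&\Omega^{-1}\alpha\\ \alpha^T\Omega^{-1}&1\end{pmatrix}.$$
It satisfies $\|\Sigma-I\|_2\le\delta/3$. After normalization its eigenvalues lie between $(1-\delta/3)/(1+\delta/3)$ and the reciprocal of this number, and hence in $[1-\delta,1+\delta]$.

Let $D=\mathrm{diag}(\Omega^{-1})^{1/2}$, whose diagonal entries lie in $[1/2,2]$. Then $G^{-1}=D\Omega D$ and $a_{s+1}=D\alpha$. Also, $c\in\mathcal C(G^{-1})$ exactly when $Dc\in\mathcal C(\Omega)$. The bounds now follow from Lemma 12.

For the last claim, factor $\Sigma=U^T\Theta U$ over the rationals, with $\Theta$ positive and diagonal. Write each diagonal entry as $p/p'=pp'/p'^2$. The binary expansion of $pp'$ expresses it as a sum of $O(1+\ln(pp'))$ integer squares. This yields a rational $X$ with $X^TX=\Sigma$. ■

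Our matrices have the following block form. Partition $F$ into blocks $u$ of sizes $m_u$, and write $\bar c_u$ for the average of $c$ over block $u$. Given weights $w_{uv}$, set
$$\Omega=I+Z+Z^T,\qquad Z=\sum_{u,v}\frac{w_{uv}}{m_v}\mathbf 1_u\mathbf 1_v^T .$$
The spectral norm of $Z$ equals that of the matrix $(w_{uv}\sqrt{m_u/m_v})_{u,v}$. For $i$ in block $u$,
$$(\Omega c)_i=c_i+\sum_vw_{uv}\bar c_v+\sum_vw_{vu}\frac{m_v}{m_u}\bar c_v .\tag{2}$$

Let $L=\lceil40/\delta\rceil$, so that $\ln L\le7\ln(1/\delta)$. The ladder of height $q$ has blocks $k=1,\dots,q$ of sizes $m_k=L^{2(q+1-k)}$. Its weights are $w_{kl}=-1$ for $l<k$, and zero otherwise. Denote its matrix by $\Omega_0$ and its total size by $s_0\le2L^{2q}$. Let $\alpha_0$ equal $1/m_k$ on block $k$. Summing geometric series gives
$$\|\Omega_0-I\|_2\le\frac2{L-1}\le\frac\delta{18},\qquad\|\alpha_0\|_2\le\frac\delta9 .$$
Moreover, $\|\alpha_0\|_1=q$ and $\alpha_0^Tc=\sum_k\bar c_k$.

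**Lemma 15** *Suppose that $\|c\|_\infty\le1$, and that $(\Omega_0c)_i\ge-1/(2s_0)$ whenever $c_i\ne0$. Then $|\alpha_0^Tc|\le3$.*

**Proof** Assume $c\ne0$. Let $k$ be the last block on which $c$ is not identically zero, and take $i$ in that block with $c_i\ne0$. By (2), $c_i-\sum_{l<k}\bar c_l\ge-1$. Therefore $\alpha_0^Tc\le\bar c_k+c_i+1\le3$.

For the lower bound, split $c=c^+-c^-$. The off-diagonal entries of $\Omega_0$ are nonpositive, so $(c^-)^T\Omega_0c^+\le0$. Since $\Omega_0\succeq I/2$,
$$\frac{\|c^-\|_1^2}{2s_0}\le(c^-)^T\Omega_0c^-\le-(c^-)^T\Omega_0c\le\frac{\|c^-\|_1}{2s_0}.$$
Thus $\|c^-\|_1\le1$, and $\alpha_0^Tc\ge-1$. ■

**Proof of Theorem 7** *Lower bound.* Let $q=\lfloor\ln(s/2)/(2\ln L)\rfloor$. If $q\ge1$, extend $\Omega_0$ to dimension $s$ by an identity block, and extend $\alpha=\alpha_0/12$ by zeros. Lemmas 14 and 15 give a design with $\nu\le1/2$ and $\mu=\lambda(\mathbf 1)\ge q/24$. Since $\nu\le\mu$ always, $R(s,\delta)\ge\max(1,q/12)$. This has the required order.

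*Upper bound.* For $\delta\ge1/64$, use Theorem 3. Now let $\delta<1/64$, $a=a_j$, and $\Delta=G^{-1}-I$, so that $\|\Delta\|_2\le2\delta$. Consider a set $A$ on which the entries of $a$ have a common sign and lie within a factor $1/(8\delta)$ of each other.

Start with $A'=A$. While some $i\in A'$ has $(\Delta\mathbf 1_{A'})_i<-1$, remove it. Each removal increases $\mathbf 1_{A'}^T\Delta\mathbf 1_{A'}$ by at least $2-2\delta\ge1$. This quantity has absolute value at most $2\delta|A|$, so at most $4\delta|A|$ indices are removed. They carry at most half of $\|a_A\|_1$. At the end $\mathbf 1_{A'}\in\mathcal C(G^{-1})$, and Lemma 12 gives $\|a_A\|_1\le2\nu$.

Entries of absolute value below $\|a\|_1/(2s)$ carry at most half of $\|a\|_1$. The others can be partitioned into at most $2(1+\ln(2s)/\ln(1/(8\delta)))$ sets like $A$. Hence
$$\mu\le8\left(1+\frac{\ln(2s)}{\ln(1/(8\delta))}\right)\nu .$$
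Since $1/(8\delta)\ge\delta^{-1/2}$, the upper bound follows. ■

**Proof of Theorem 8** Let $\mathrm{ind}(H)$ be the independence number of a graph $H$ with $N$ vertices. It is NP-hard to distinguish $\mathrm{ind}(H)\le N^{1/4}$ from $\mathrm{ind}(H)\ge N^{3/4}$ (Zuckerman, 2007, derandomizing Håstad, 1999). We may assume that $N$ is large in terms of $\delta$. Orient the edges arbitrarily, and put
$$t=\lfloor N^{1/4}\rfloor,\qquad q=\Big\lfloor\frac{\ln N}{8\ln L}\Big\rfloor,\qquad\zeta=N^{-5}.$$

*Construction.* Take the ladder of height $q$, so that $s_0\le2N^{1/4}$. Add a block of size $N^8s_0$ for each edge and a block of size $N^{16}s_0$ for each vertex. The total size satisfies $s\le N^{18}$. With $\gamma=1/(4s_0t)$, add the following weights.

- For an edge $e=(u,v)$, let $w_{eu}=1$ and $w_{ev}=-1$.
- For a ladder block $k$, let $w_{ke}=-\gamma$ for each edge $e$, and $w_{kv}=\gamma(1-\mathrm{outdeg}(v))$ for each vertex $v$.

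Let $\Omega$ be the resulting matrix, and let $\alpha$ be $\alpha_0/12$ extended by zeros.

There are at most $N^2$ blocks. Each new weight has absolute value at most $N$, and joins blocks whose size ratio is at most $N^{-8}$. The new part of $Z$ therefore has Frobenius norm at most $1/N$. So $\|\Omega-I\|_2\le\delta/18+2/N\le\delta/9$, and Lemma 14 produces a design in polynomial time.

Define
$$\ell(c)=\sum_{\text{vertices }v}\bar c_v-\sum_{e=(u,v)}(\bar c_u+\bar c_e),$$
and let $c^0$ be the restriction of $c$ to the ladder. If $\|c\|_\infty\le1$, formula (2) gives
$$(\Omega c)_i=\begin{cases}c_i+\zeta_i,& i\text{ in a vertex block},\\ c_i+\bar c_u-\bar c_v+\zeta_i,& i\text{ in the block of }e=(u,v),\\ (\Omega_0c^0)_i+\gamma\ell(c),& i\text{ in the ladder}.\end{cases}\tag{3}$$
Here $\zeta_i$ is the last sum in (2), so $|\zeta_i|\le N^2\cdot N\cdot N^{-8}=\zeta$.

*The case $\mathrm{ind}(H)\le t$.* Let $c\in\mathcal C(\Omega)$ with $\|c\|_\infty\le1$. Each coordinate either vanishes or makes (3) nonnegative. Averaging over blocks gives
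$$\bar c_v\ge-\zeta,\qquad\bar c_e\ge\min(0,\ \bar c_v-\bar c_u-\zeta)\quad\text{for }e=(u,v).$$
Put $f_v=\max(\bar c_v,0)\in[0,1]$. Then $\bar c_u+\bar c_e\ge\min(f_u,f_v)-2\zeta$.

Let $V_\theta=\{v:f_v>\theta\}$, and let $E_\theta$ be the set of edges inside $V_\theta$. Deleting one endpoint of each such edge shows that $|V_\theta|-|E_\theta|\le\mathrm{ind}(H)$. Therefore
$$\ell(c)\le1+\sum_vf_v-\sum_{(u,v)}\min(f_u,f_v)=1+\int_0^1(|V_\theta|-|E_\theta|)\,d\theta\le2t .$$
Thus $\gamma\ell(c)\le1/(2s_0)$. By (3), Lemma 15 applies to $c^0$. We obtain $\Phi(\Omega,\alpha)\le1/4$, and hence $\nu\le1/2$.

*The case $\mathrm{ind}(H)\ge N^{3/4}$.* Take an independent set $J$ with $|J|\ge t\sqrt N$. Let $c$ equal $1$ on the ladder and on the blocks of vertices in $J$. Let it equal $-(1-\zeta)$ on the blocks of edges $(u,v)$ with $u\in J$, and zero elsewhere.

For such edges $v\notin J$, so (3) is nonnegative at every nonzero vertex or edge coordinate. Also $\ell(c)\ge|J|-1\ge t\sqrt N/2$, which gives
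$$\gamma\ell(c)\ge\frac{\sqrt N}{8s_0}\ge\frac{N^{1/4}}{16}\ge q .$$
By (2), $(\Omega_0\mathbf 1)_i\ge-q$, so (3) is nonnegative on the ladder too. Hence $c\in\mathcal C(\Omega)$, $\Phi(\Omega,\alpha)\ge q/12$, and $\nu\ge q/24$.

Since $s\le N^{18}$ and $\ln L\le7\ln(1/\delta)$, this is at least $c_0\ln s/\ln(1/\delta)$ for an absolute constant $c_0>0$. ■
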